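# Non-Asymptotic Pure Exploration with an Optimal Number of Best Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

In pure exploration, a learner samples $K$ arms until it can answer a query with error probability at most $\delta$. This requires about $T^*\ln\frac1\delta$ samples, where $1/T^*$ is the value of a zero-sum game. Degenne, Koolen and Ménard reach this bound by computing one best response in the game per sample. Their remainder has order $\sqrt{\ln\frac1\delta\,\ln\ln\frac1\delta}$, and they assume sub-Gaussian arms with means in a bounded interval.

We give an algorithm that needs neither assumption and applies to every query, bandit structure and one-parameter exponential family. Its remainder has order $\sqrt{\ln\frac1\delta}$, and it computes only $O(K\ln\ln\frac1\delta)$ best responses in expectation over the whole run. More generally, $O(K\ln\frac1\varepsilon)$ best responses suffice to come within a factor $1+\varepsilon$ of the optimal sample complexity as $\delta\to0$.

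We prove that both counts are optimal up to a universal factor, the second for all small $\varepsilon$. In particular, no general algorithm is asymptotically optimal with a bounded number of best responses.

## 1 Introduction

A general pure exploration algorithm spends two resources. It draws samples, and it solves optimisation problems over the set of possible environments. We ask how many such problems must be solved in order to use an optimal number of samples.

The environment is a $K$-armed bandit with arms in a one-parameter exponential family. Its mean vector $\mu$ lies in a set $\mathcal M$, and a map $i^*$ from $\mathcal M$ onto a finite set $\mathcal I$, with $|\mathcal I|\ge2$, gives the correct answer. Let $\mathcal M_i$ be the set of models with answer $i$, and let $\neg i=\mathcal M\setminus\mathcal M_i$. An algorithm stops after $\tau$ samples and recommends $\hat\imath$. It is *$\delta$-correct* if it errs with probability at most $\delta$ under every $\mu\in\mathcal M$.

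Let $d$ be the Kullback–Leibler divergence in the mean parametrisation, applied coordinatewise to vectors. The pure exploration game has value
$$\frac1{T^*}=\max_{w\in\triangle_K}\ \inf_{\lambda\in\neg i^*(\mu)} w\cdot d(\mu,\lambda).\tag{1}$$
Put $L=\ln\frac1\delta$. Every $\delta$-correct algorithm has $\mathbb E_\mu\tau\ge T^*(L-\ln2.4)$, and Track-and-Stop matches this as $\delta\to0$ by solving an estimate of (1) in each round [8].

Degenne, Koolen and Ménard [7] showed that it suffices to solve the inner problem of (1), that is, to call a *best-response oracle*. Their main result (Theorem 2 there) gives at best
$$\mathbb E_\mu\tau\le T^*L+O(\sqrt{L\ln L}),$$
with at least one call per sample. The hidden constant depends on $\mu$, on $|\mathcal I|$, and on bounds for $d$ and its derivative over a box containing $\mathcal M$.

**Our contributions.** Let $Q$ be the total number of oracle calls, including those made by the stopping rule. Let $S_\mu=\max\{1,T^*,\kappa\}$, where $\kappa$ is a local constant of the arm distributions that vanishes for Gaussians. Our algorithm satisfies, for every $\delta$ and with a universal constant $C$,
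$$\begin{aligned}
\mathbb E_\mu\tau&\le T^*L+CS_\mu\Big(\sqrt{K\ln(2K)\,L}+K\ln\big(2KS_\mu(1+L)\big)\Big),\\
\mathbb E_\mu Q&\le CK\ln\big(2S_\mu(1+L)\big).
\end{aligned}\tag{2}$$
This improves the theorem of [7] in three ways:

- The number of calls drops from linear to logarithmic in $T^*L$.
- The sub-Gaussian and boundedness assumptions are removed.
- The remainder has order $\sqrt L$, and it depends on the query and the structure only through $T^*$.

We then prove a matching lower bound. Any general algorithm with remainder $O(L^a)$, $a<1$, needs $\Omega(K\ln L)$ calls on some fixed problem.

**Related work.** Poiani, Bernasconi and Celli [16] prove a finite confidence bound for Track-and-Stop under the two assumptions of [7]. Its remainder has order $L^{3/4}$ up to logarithms, and the algorithm solves (1) in each round. Other finite confidence analyses treat Gaussian best arm identification [3], or structures satisfying convexity and regularity conditions [18]. For finitely many explicitly given hypotheses, finer second-order results go back to Keener [12].

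Several works optimise rarely. Jedra and Proutière [10] update the solution of (1) lazily in linear bandits. Chen et al. [6] and Tuynman and Degenne [17] treat general queries with Gaussian or sub-Gaussian arms by exploring uniformly and then solving an allocation problem. They use stronger oracles, and their stated bounds lose a constant factor in the leading term. Our outer loop over a guessed complexity follows theirs. Oracle calls have also been counted for regret in semi-bandits [13] and for known games [9]. We know of no earlier lower bound on the number of best responses that pure exploration requires.

Our algorithm builds on the centre of gravity method [4, 15], simulated annealing [11], optimism in the game [7], rarely updated estimates [1], and confidence levels in the style of MOSS [2]. The main work is to make one potential function pay for all cuts, even though the game is being estimated while it is solved.

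The classical $\Omega(K\ln\frac1\varepsilon)$ bound for convex optimisation [15] concerns local oracles. It does not apply here, since a best response may be requested at any mean vector and not only at $\mu$. We use the hidden string viewpoint of [5], with a new construction that resists such queries.

## 2 An algorithm with finite confidence bounds on samples and oracle calls

### 2.1 Model: arbitrary one-parameter exponential families

The arms have densities $e^{\theta x-\psi(\theta)}$ with respect to a reference measure. The parameter $\theta$ ranges over the interior $\Omega$ of the natural parameter space, and $\psi''>0$. Let $\Theta=\psi'(\Omega)$ be the interval of means. The set $\mathcal M\subseteq\Theta^K$ is arbitrary.

For $x\in\Theta$, let $\theta_x$ be its natural parameter and $\sigma_x^2=\psi''(\theta_x)$ its variance. Let $r_x\in(0,\infty]$ be the largest $r$ such that $(\theta_x-r,\theta_x+r)\subseteq\Omega$ and $\sup\psi''\le2\inf\psi''$ on that interval. Define
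$$\kappa(x)=\frac1{\sigma_x^2r_x^2}<\infty,\qquad\kappa=\max_k\kappa(\mu_k).$$
Then $\kappa(x)=0$ for Gaussian arms, $\kappa(x)\le34$ for exponential arms, and $\kappa(x)\le9/\sigma_x^2$ for Bernoulli and Poisson arms.

**The oracle.** Given $i\in\mathcal I$, positive weights $w$ and $\xi\in\Theta^K$, the oracle returns a minimiser $\lambda$ of $w\cdot d(\xi,\lambda)$ over $\neg i$, together with its answer $i'\ne i$. To allow for infima that are not attained, $\lambda$ may lie in the closure of $\mathcal M_{i'}$ in $\Theta^K$. Our algorithm has no other access to $\mathcal M$ or $i^*$.

We write $|u|=\sum_ku_k$, and $\odot$ for the coordinatewise product. The letter $C$ denotes universal constants.

### 2.2 Algorithmic ingredients

**Pair calls.** A *pair call* at $(w,\xi)$ consists of two oracle calls. The first uses an arbitrary answer and returns $(\lambda^1,i_1)$. The second uses $i_1$ and returns $(\lambda^2,i_2)$. Lemma 6 shows that $i_1$ and $i_2$ are the two answers closest to $\xi$. At least one of them is wrong, so the algorithm never needs to guess the correct answer.

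**Parameters.** The inputs are $\delta\in(0,1)$, $\varepsilon\in(0,\frac12]$ and an integer $S_0\ge1$. Let $J=J_0+\lceil\log_2\frac1\varepsilon\rceil$, where $J_0\ge6$ is a universal constant fixed in Appendix D.5.

The algorithm makes *attempts* with guesses $S=S_0,2S_0,4S_0,\dots$ for the size of $T^*$ and $\kappa$. Attempt $S$ uses
$$\gamma=\frac1S,\qquad G=\big\lceil100+6\ln\big(KS(1+L)2^J\big)\big\rceil,\qquad\beta=(1+2^{-J})(L+KG).$$
For the *levels* $j=6,\dots,J$, it uses the increasing sample sizes
$$n_j=400S\,(4^jf_j+4096\,G),\qquad f_j=\lceil\ln K\rceil+2+J-j.$$

**Optimism.** Each arm has a level $j_k$, an accuracy $\eta_k=2^{-j_k}$, and an estimate $\xi_k$ equal to the mean of its first $n_{j_k}$ samples. To evaluate an allocation $x$, we make a pair call at $((1+\eta)\odot x,\xi)$ and form
$$g(x)=(1+\eta)\odot\big(d(\xi,\lambda^1)+d(\xi,\lambda^2)\big)+\gamma\eta.$$
This vector is an optimistic estimate of the information that each arm gives against some alternative.

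**Cutting planes.** By (1), $T^*$ is the least total size $|u|$ of an allocation with $u\cdot d(\mu,\lambda)\ge1$ for all alternatives $\lambda$. We maintain a polyhedron $P$ that approximates the set of these allocations from outside.

Let $\pi_b$ be the law of $K$ independent exponential variables of rate $b$. A point $x$ is *central* for $(P,b)$ if every closed halfspace containing $x$ has mass at least $\frac14$ under $\pi_b(\cdot\mid P)$. The mean of that law is central, since a halfspace containing the mean of a log-concave law has mass at least $1/e$ [14, Lemma 5.12]. Finding a central point requires no oracle call.

**Stopping and recommendation rules.** A *test* makes a pair call at the current sample counts $N$ and empirical means $\hat\mu$. Let $Z$ be the larger of the values $N\cdot d(\hat\mu,\lambda^1)$ and $N\cdot d(\hat\mu,\lambda^2)$. If $Z\ge\beta$, we stop and recommend the answer $\hat\imath$ with the smaller value. This is the usual generalised likelihood ratio test.

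> **Algorithm 1.** Run attempts $S=S_0,2S_0,\dots$, each on fresh samples, until one stops. An attempt is abandoned whenever an empirical mean that it uses lies outside $\Theta$. Attempt $S$ is as follows.
>
> 1. Set all $j_k=6$ and pull each arm $n_6$ times. Abandon if $\kappa(\xi_k)>S/8$ for some $k$.
> 2. Set $P=\mathbb R_+^K$, $y=0$, $\ell=0$ and $b=\max\{10K/S,\ |g(\mathbf 1)|\}$.
> 3. While $\ell<\beta$, make the following pass. Abandon after $K4^J$ passes.
>    - Choose a central point $x$ for $(P,b)$. Abandon if $|x|>3S$, or if $|x|>S$ and no point has been accepted yet.
>    - Compute $g=g(x)$. The point $x$ is *accepted* if $x\cdot g\ge1$.
>    - **Cut.** If $x$ is not accepted, replace $P$ by $P\cap\{u:u\cdot g\ge1\}$.
>    - **Cool.** If $x$ is accepted and $\eta\cdot x\le K/b$, double $b$.
>    - **Advance.** In the remaining case, add $h(1+4\eta)\odot x$ to $y$ and add $h$ to $\ell$. Here $h>0$ is the least value at which $\ell$ reaches $\beta$, or some $y_k$ with $j_k<J$ reaches $n_{j_k+1}$. Each such arm moves up one level and is pulled until it has $n_{j_k}$ samples.
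> 4. For $t=2^{-J},2^{-J+1},\dots,1$, pull each arm until it has $N_k=\max\{n_6,\lceil(1+t)y_k\rceil\}$ samples, and run a test.
> 5. If no test stopped, abandon.

**Theorem 1.** *Algorithm 1 is $\delta$-correct.*

The proof is in Appendix D.1.

### 2.3 Proof scheme and complexity result

We first outline the argument, ignoring failures of optimism. Appendices A–D contain the full proof.

Each advance buys about $h$ units of information against every alternative, for about $h|x|$ samples. Optimism keeps an optimal allocation inside $P$, so a central point has $|x|\le T^*+5K/b$. We advance only when $K/b<\eta\cdot x$. The optimisation error is then no larger than the statistical error, and both sum geometrically over the levels.

The calls are controlled by the nonnegative potential $bT^*+\ln\pi_b(P)$. Each cut lowers it by a constant. We cool only when the accepted point certifies that $\min_P|u|\ge T^*-O(K/b)$, so cooling raises the potential by $O(K)$. Once $bT^*$ exceeds $K$, there are only $O(J)$ further coolings. This gives $O(KJ)$ cuts in total.

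**Theorem 2.** *Let $\mu\in\mathcal M$ have $T^*<\infty$, and put $S_\mu=\max\{S_0,T^*,\kappa\}$. For all inputs $\delta,\varepsilon,S_0$, Algorithm 1 satisfies*
$$\mathbb E_\mu\tau\le(1+\varepsilon)T^*L+CKS_\mu\Big(\frac{\ln(2K)}\varepsilon+\ln\big(S_\mu(1+L)\big)\Big),$$
$$\mathbb E_\mu Q\le CK\Big(\ln\frac1\varepsilon+\ln\frac{S_\mu}{S_0}\Big).$$

Two choices of inputs are of interest, and neither uses knowledge of $\mu$.

- Taking $S_0=1$ and $\varepsilon=\min\{\frac12,\sqrt{K\ln(2K)/L}\}$ gives (2).
- Fixing $\varepsilon$ and taking $S_0=\lceil\sqrt L\rceil$ gives $\limsup_{\delta\to0}\mathbb E_\mu\tau/L\le(1+\varepsilon)T^*$, with $\mathbb E_\mu Q\le CK\ln\frac1\varepsilon$ for all small $\delta$.

Some dependence on $\kappa$ is necessary. Take one Bernoulli arm whose mean is either $p$ or $\lambda<p$. Under $p$ we have $T^*\to0$ as $\lambda\to0$. Yet $\Omega(1/p)$ samples are needed when $\delta\le\frac14$, because under both models the first $\lfloor1/(10p)\rfloor$ samples are all zero with probability at least $0.9$.

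## 3 A matching lower bound on the number of best responses

Consider any randomised algorithm that learns about the problem only through the oracle. The oracle returns the lexicographically smallest minimiser. In this section the exponential family is *regular*, meaning that its natural parameter space is open. All families named above are regular.

**Theorem 3.** *Let $K\ge3$, $\mu\in\Theta^K$ and $c=1/4000$. There is a random two-answer problem $\mathcal M_\omega$, whose law does not depend on $\delta$ or $\varepsilon$, with the following properties. Every $\mathcal M_\omega$ lies in one fixed compact box, contains $\mu$, and has $T^*=\lfloor K/3\rfloor$ at $\mu$. If*
$$\sqrt{(1+\kappa)/L}\le\varepsilon\le2^{-100},$$
*then for every algorithm, the set of $\omega$ for which it is $\delta$-correct on $\mathcal M_\omega$ and satisfies*
$$\mathbb E_\mu\tau\le(1+\varepsilon)T^*L\quad\text{and}\quad\mathbb E_\mu Q\le cK\ln\tfrac1\varepsilon$$
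*has probability at most $8\varepsilon^{cK}$.*

The proof is in Appendix E. It allows the algorithm to know $\mu$, $T^*$ and the law of $\omega$. It even allows the oracle to minimise any continuous function that the algorithm chooses.

**Corollary 4.** *Suppose that an algorithm is $\delta$-correct on every $\mathcal M_\omega$ for every $\delta$.*

1. *If for some $a<1$ it has $\mathbb E_\mu\tau\le T^*L+O(L^a)$ on every $\mathcal M_\omega$, with a constant that may depend on $\omega$, then for almost every $\omega$,*
$$\limsup_{\delta\to0}\frac{\mathbb E_\mu Q}{K\ln L}\ge c\min\{1-a,\tfrac12\}.$$
2. *If it is asymptotically optimal at $\mu$ on every $\mathcal M_\omega$, then $\limsup_{\delta\to0}\mathbb E_\mu Q=\infty$ for almost every $\omega$.*

*Proof.* Take $L=2^r$ with $r\to\infty$. For part 1, use $\varepsilon=L^{-a'}$ with $0<a'<\min\{1-a,\frac12\}$. The probabilities $8\varepsilon^{cK}$ are summable in $r$. Apply the Borel–Cantelli lemma, and then let $a'$ increase to its limit along a sequence.

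For part 2, fix $q$. For each small fixed $\varepsilon$, any $\omega$ with $\limsup\mathbb E_\mu Q\le q$ lies in the exceptional set of Theorem 3 for all large $r$. By Fatou's lemma, these $\omega$ have probability at most $8\varepsilon^{cK}$. Let $\varepsilon\to0$. ∎

## 4 Conclusion

For general pure exploration, coming within a small factor $1+\varepsilon$ of $T^*L$ as $\delta\to0$ takes $\Theta(K\ln\frac1\varepsilon)$ best responses. A square-root remainder takes $\Theta(K\ln\ln\frac1\delta)$. Neither sub-Gaussian arms nor a bounded model is needed.

The result has limitations. Unlike the sampling rules of [7], ours depends on $\delta$. Its constants are large, and we count oracle calls but not the cost of finding central points. We do not claim that the remainder in (2), or the term $K\ln S_\mu$ in the number of calls, is optimal. The lower bound concerns problems accessed through the oracle, and says nothing about a query whose structure is known explicitly.

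## A Exponential families

For real $x$ and $\mu\in\Theta$, let
$$d(x,\mu)=\sup_{\theta\in\Omega}\{(\theta-\theta_\mu)x-\psi(\theta)+\psi(\theta_\mu)\}.\tag{3}$$
For $x\in\Theta$ this is the Kullback–Leibler divergence, and it equals $\psi(\theta_\mu)-\psi(\theta_x)-(\theta_\mu-\theta_x)\psi'(\theta_x)$. It is nondecreasing as either argument moves away from the other.

**Lemma 1.** *Let $S>0$ and $\kappa(x)\le S$. Suppose that $d(y,x)<\frac1{16S}$, or that $y\in\Theta$ and $d(x,y)<\frac1{16S}$. Then $y\in\Theta$ and $\kappa(y)\le8S$.*

*Proof.* Let $r=1/(\sigma_x\sqrt S)\le r_x$. Consider the two means with parameters $\theta_x\pm r/2$. By Taylor's formula, their divergences to and from $x$ are at least $\frac12\cdot\frac{\sigma_x^2}2\cdot\frac{r^2}4=\frac1{16S}$. So $y$ lies between these two means. Hence $r_y\ge r/2$ and $\sigma_y^2\ge\sigma_x^2/2$. ∎

The next lemma replaces the sub-Gaussian and Lipschitz bounds of [7].

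**Lemma 2.** *Let $S>0$ and $\kappa(\mu)\le S$. For all $\lambda\in\Theta$,*
$$\sigma_\mu|\theta_\mu-\theta_\lambda|\le\max\big\{2\sqrt{d(\mu,\lambda)},\ 4\sqrt S\,d(\mu,\lambda)\big\}.\tag{4}$$
*If moreover $0<\eta\le1$ and $d(x,\mu)\le\eta^2/(400S)$, then $x\in\Theta$, and for all $\lambda\in\Theta$,*
$$|d(x,\lambda)-d(\mu,\lambda)|\le\tfrac\eta2\big(d(\mu,\lambda)+1/S\big).$$

*Proof.* Let $z=\sigma_\mu|\theta_\mu-\theta_\lambda|$. For $z\le1/\sqrt S$, Taylor's formula gives $d(\mu,\lambda)\ge z^2/4$. For larger $z$, convexity in $\theta_\lambda$ gives $d(\mu,\lambda)\ge z/(4\sqrt S)$. This proves (4). By the AM–GM inequality it follows that $z\le4\sqrt S\,(d(\mu,\lambda)+1/S)$.

Lemma 1 gives $x\in\Theta$. By (3), $d(x,\mu)\ge s|x-\mu|-\sigma_\mu^2s^2$ for $0<s<r_\mu$. Taking $s=\eta/(20\sigma_\mu\sqrt S)$ yields $|x-\mu|\le\sigma_\mu\eta/(10\sqrt S)$. Now use the identity
$$d(x,\lambda)-d(\mu,\lambda)=d(x,\mu)+(x-\mu)(\theta_\mu-\theta_\lambda).$$
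Its right side is at most $\frac\eta{400S}+0.4\,\eta\,(d(\mu,\lambda)+1/S)$ in absolute value. ∎

## B Concentration lemmas

For each attempt, fix an infinite i.i.d. sequence of samples for each arm. Let $\hat\mu_{k,n}$ be the mean of the first $n$ samples of arm $k$.

**Lemma 3** (maximal Chernoff inequality). *For $s>0$, $\ \mathbb P_\mu\{\exists n\ge n':d(\hat\mu_{k,n},\mu_k)>s\}\le2e^{-n's}$.*

*Proof.* Let $x>\mu_k$ have $d(x,\mu_k)>s$. Choose $\theta>\theta_{\mu_k}$ for which the expression in (3) exceeds $s$. If $\hat\mu_{k,n}\ge x$ for some $n\ge n'$, then the likelihood ratio martingale of $\theta$ exceeds $e^{n's}$. By Ville's inequality this has probability at most $e^{-n's}$. Take the increasing union over such $x$, and treat $x<\mu_k$ in the same way. ∎

We measure all failures of optimism in an attempt by one random variable,
$$\zeta=\max_k\ \max_{6\le j\le J}\Big(20\sqrt{S\sup_{n\ge n_j}d(\hat\mu_{k,n},\mu_k)}-2^{-j}\Big)_+ .$$
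By definition,
$$d(\hat\mu_{k,n},\mu_k)\le\frac{(2^{-j}+\zeta)^2}{400S}\qquad\text{for all }k,\ j\text{ and }n\ge n_j.\tag{5}$$
The concentration event is $\mathcal E=\{\zeta\le1/64\}$.

**Lemma 4.** *$\mathbb P_\mu(\mathcal E^c)\le e^{-G}$ and $\mathbb E_\mu\zeta\le2^{-J}$.*

*Proof.* We have $Ke^{-f_j}\le e^{-2-(J-j)}$ and $f_j\ge1$. So Lemma 3 gives
$$\mathbb P_\mu\{\zeta>s\}\le2K\sum_je^{-(4^jf_j+4096G)(2^{-j}+s)^2}\le2e^{-4096Gs^2}\sum_je^{-2-(J-j)}e^{-2^{j+1}s}.$$
Taking $s=1/64$ gives the first claim. Integrating over $s$ gives $\mathbb E_\mu\zeta\le2^{-J}e^{-2}/(1-2/e)\le2^{-J}$. ∎

## C Cutting planes

Every vector $g$ has positive coordinates. Hence $P$ is a nonempty polyhedron with $P+\mathbb R_+^K\subseteq P$. Let $m(P)=\min_{u\in P}|u|$.

**Lemma 5.** *Let $x$ be central for $(P,b)$.*

- (a) *The point $x$ lies in the interior of $P$, and $|x|\le m(P)+5K/b$.*
- (b) *$\pi_b(P)\ge e^{-b|u|}$ for all $u\in P$.*
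- (c) *A cut multiplies $\pi_b(P)$ by at most $3/4$.*
- (d) *$\pi_{2b}(P)\le\min\{1,\,2^Ke^{-b\,m(P)}\}\,\pi_b(P)$.*

*Proof.* (a) A point outside the interior of $P$ lies in a closed halfspace of conditional mass zero, so it is not central.

Let $I(b)=\int_Pe^{-b(|u|-m(P))}du$, and let $u^\circ$ attain $m(P)$. Since $(u^\circ+P)/2\subseteq P$, we have $I(b)\ge2^{-K}I(b/2)$. Thus $e^{b(|u|-m(P))/2}$ has mean at most $2^K$ under $\pi_b(\cdot\mid P)$. The halfspace $\{|u|\ge|x|\}$ has mass at least $\frac14$. Markov's inequality therefore gives $b(|x|-m(P))\le2(K+2)\ln2\le5K$.

(b) The set $u+\mathbb R_+^K$ lies in $P$ and has mass $e^{-b|u|}$.

(c) The cut removes the halfspace $\{u:u\cdot g\le x\cdot g\}$, which contains $x$.

(d) If $U\sim\pi_b$, then $U/2\sim\pi_{2b}$, and $U/2\in P$ implies $U\in P$. This gives the first bound. The second holds because the density ratio is $2^Ke^{-b|u|}$. ∎

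## D Sample and oracle complexity proof

Let $\Lambda$ be the closure of $\neg i^*(\mu)$ in $\Theta^K$, and put
$$F_\xi(u)=\inf_{\lambda\in\Lambda}u\cdot d(\xi,\lambda).$$
On $\mathbb R_+^K$ this function is nondecreasing, positively homogeneous and superadditive. By (1), $F_\mu(u)\le|u|/T^*$. The maximum in (1) is attained, by upper semicontinuity. So when $T^*<\infty$ there is $u^*\ge0$ with $|u^*|=T^*$ and $F_\mu(u^*)=1$.

### D.1 Pair calls and correctness

**Lemma 6.** *Let a pair call at $(w,\xi)$ return the values $v_r=w\cdot d(\xi,\lambda^r)$, $r=1,2$.*

- (a) *One of $\lambda^1,\lambda^2$ lies in $\Lambda$. In particular, $\max\{v_1,v_2\}\ge F_\xi(w)$.*
- (b) *$v_1+v_2\le w\cdot d(\xi,\mu)+F_\xi(w)$.*
- (c) *If the answer with the smaller value is not $i^*(\mu)$, then $\max\{v_1,v_2\}\le w\cdot d(\xi,\mu)$.*

*Proof.* Part (a) holds because $i_1\ne i_2$.

Let $V_i=\inf_{\lambda\in\mathcal M_i}w\cdot d(\xi,\lambda)$, so that $V_{i_r}=v_r$. Let $i_0$ be the answer used in the first call, and take $i\notin\{i_1,i_2\}$. The second call gives $V_i\ge v_2$. If $i\ne i_0$, the first call gives $V_i\ge v_1$. If $i=i_0$, then $i_2\ne i_0$, so $V_i\ge v_2\ge v_1$.

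Thus $v_1,v_2$ are the two smallest of the $V_i$. Parts (b) and (c) now follow from $V_{i^*(\mu)}\le w\cdot d(\xi,\mu)$ and $\min_{i\ne i^*(\mu)}V_i=F_\xi(w)$. ∎

**Lemma 7.** *On every run, an attempt uses at most $e^{G/3}$ samples and at most $e^{G/3}$ calls.*

*Proof.* Put $A=KS(1+L)2^J$, so that $e^{G/6}\ge e^{16}A$. Every advance has $|x|\le3S$, so $|y|\le\frac{17}{16}\cdot3S\beta$. Also $f_6\le G$. The number of samples is therefore at most
$$K(n_6+1)+2|y|\le4\cdot10^6\,KS(1+L)G\le10^5AG\le e^{G/3},$$
because $10^5G\le e^{G/6}$ for $G\ge100$. The number of calls is at most $2(K4^J+J+2)\le4A^2\le e^{G/3}$. ∎

**Proof of Theorem 1.** By Lemma 6(c), a wrong recommendation at counts $N$ implies $\sum_kY_k\ge\beta$, where $Y_k=N_k\,d(\hat\mu_{k,N_k},\mu_k)$.

For fixed $N$ the $Y_k$ are independent, and $\mathbb P_\mu\{Y_k>z\}\le2e^{-z}$ by Lemma 3. With $s=1/(1+2^{-J})$,
$$\mathbb E_\mu e^{sY_k}\le1+\frac{2s}{1-s}=1+2^{J+1}\le e^{G/3}.$$
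Hence $\mathbb P_\mu\{\sum_kY_k\ge\beta\}\le\delta e^{-2KG/3}$.

By Lemma 7 there are at most $e^{KG/3}$ possible vectors $N$. So attempt $S$ errs with probability at most $\delta e^{-G/3}\le\delta/(2S)$. Summing over the attempts gives at most $\delta$. ∎

### D.2 Optimism

In Sections D.2–D.4 we fix an attempt, assume $\mathcal E$, and assume that the attempt passes step 1. Then (5) and Lemma 1 give $\kappa\le S$.

Put $\tilde\eta=\eta+\zeta$, whose coordinates are at most $1/32$. Let $\xi'$ be the current or any later vector of empirical means in the attempt. By (5) and Lemma 2, $\xi'\in\Theta^K$, and for all $\lambda$, coordinatewise,
$$\begin{aligned}
d(\xi',\lambda)+\gamma&\le(1+\tilde\eta/2)\odot(d(\mu,\lambda)+\gamma),\\
d(\mu,\lambda)+\gamma&\le(1+\tilde\eta)\odot(d(\xi',\lambda)+\gamma).
\end{aligned}\tag{6}$$

**Lemma 8.** *Let $g=g(x)$.*

- (a) *If $T^*\le2S$, then $(1+4\zeta)\,u^*\cdot g\ge1$.*
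- (b) *$x\cdot g\le F_\mu((1+2\tilde\eta)\odot x)+2\gamma\,\tilde\eta\cdot x$.*
- (c) *$x\cdot g\le(1+4\zeta)F_{\xi'}((1+4\eta)\odot x)+4\gamma\,\tilde\eta\cdot x$.*

*Proof.* (a) Take $\lambda\in\{\lambda^1,\lambda^2\}\cap\Lambda$. Then $g+\gamma\ge(1+\eta)\odot(d(\xi,\lambda)+\gamma)$. Since $1+\tilde\eta\le(1+\zeta)(1+\eta)$, (6) gives $d(\mu,\lambda)+\gamma\le(1+\zeta)(g+\gamma)$. Taking the inner product with $u^*$,
$$u^*\cdot g\ge\frac{1-\zeta\gamma T^*}{1+\zeta}\ge\frac{1-2\zeta}{1+\zeta}\ge\frac1{1+4\zeta}.$$

(b) Let $\lambda\in\Lambda$. By Lemma 6(b), $x\cdot g\le\sum_kx_ke_k$, where
$$e_k=(1+\eta_k)\big(d(\xi_k,\lambda_k)+\gamma\big)-\gamma+(1+\eta_k)\,d(\xi_k,\mu_k).$$
The last term is at most $\gamma\tilde\eta_k/4$ by (5). Also $(1+\eta_k)(1+\tilde\eta_k/2)\le1+\frac74\tilde\eta_k$. So (6) gives
$$e_k\le(1+2\tilde\eta_k)\big(d(\mu_k,\lambda_k)+\gamma\big)-\gamma.$$
Take the infimum over $\lambda$.

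(c) Applying (6) once more gives $e_k\le(1+4\tilde\eta_k)(d(\xi'_k,\lambda_k)+\gamma)-\gamma$. Use $1+4\tilde\eta_k\le(1+4\zeta)(1+4\eta_k)$ for the coefficient of $d(\xi'_k,\lambda_k)$, and take the infimum. ∎

Combining Lemma 8(b) with $F_\mu(u)\le|u|/T^*$ has two consequences. Every accepted point satisfies
$$T^*\le|x|+2(1+\gamma T^*)\,\tilde\eta\cdot x,\tag{7}$$
and the initial value $b_0$ of $b$ satisfies
$$b_0\le10K/S+2K/T^*.\tag{8}$$
The first accepted point has $|x|\le S$. For it, (7) gives $T^*\le S+(S+T^*)/16$. Therefore, **if any point is accepted, then $T^*\le2S$.**

### D.3 The number of passes

Suppose that $T^*\le2S$, and put $T^+=(1+4\zeta)T^*\le\frac{17}{16}T^*$. By Lemma 8(a), the point $(1+4\zeta)u^*$ always lies in $P$. So Lemma 5(a) gives, at every pass,
$$|x|\le T^++5K/b\le T^++S/2\le3S.\tag{9}$$
Lemma 8(a) also gives $b_0T^+\ge|g(\mathbf 1)|\,T^+\ge1$.

**Lemma 9.** *If $T^*\le2S$, then step 3 makes at most $70KJ(1+2^J\zeta)<K4^J$ passes.*

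*Proof.* Let $\Psi=bT^++\ln\pi_b(P)$. By Lemma 5(b), $\Psi\ge0$. Initially $\Psi=b_0T^+\le24K$, by (8). A cut lowers $\Psi$ by at least $\ln\frac43$, and an advance leaves it unchanged.

Consider a cooling from $b$ to $2b$. Here $b\,\eta\cdot x\le K$, and hence $b|x|\le2^JK$. By (7),
$$T^*\le|x|+6\,\eta\cdot x+6\zeta|x|\le\tfrac{19}{16}|x|,$$
and consequently
$$T^+\le|x|+6\,\eta\cdot x+11\zeta|x|\le2|x|.$$
Thus $1\le bT^+\le2^{J+1}K$ at every cooling. There are therefore at most $J+2+\log_2K\le2KJ$ coolings.

By Lemma 5(a) and (d), a cooling raises $\Psi$ by at most
$$\min\big\{bT^+,\ K\ln2+b(T^+-|x|)+5K\big\}\le\min\big\{bT^+,\ 12K(1+2^J\zeta)\big\}.$$
The coolings with $bT^+\le K$ contribute at most $2K$ in total, and there are at most $J+1$ others. So the number of cuts is at most
$$\frac{26K+12K(J+1)(1+2^J\zeta)}{\ln(4/3)}\le64KJ(1+2^J\zeta).$$
Every advance but the last raises a level, so there are at most $KJ$ advances. Adding the three counts gives the first bound. The second follows from $1+2^J\zeta\le2^J/32$ and $J\ge6$. ∎

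### D.4 When a point is accepted

**Lemma 10.** *If some point is accepted, then the attempt stops. It makes at most $CKJ(1+2^J\zeta)$ calls, and its number of samples is at most*
$$\big(1+C(2^{-J}+\zeta)\big)T^*L+CKS\big(2^J\ln(2K)+G\big).$$

*Proof.* We have $T^*\le2S$. By (9) and Lemma 9, step 3 ends with $\ell=\beta$. Step 4 runs at most $J+1$ tests, which gives the bound on calls.

*Size of the plan.* Define $X=\sum h|x|$ and $W=\sum h\,\eta\cdot x$, with sums over the advances. Then $\sum h=\beta$, $|y|=X+4W$ and $W\le X/64$. At an advance $K/b<\eta\cdot x$, so (9) gives $X\le T^+\beta+5W$. It follows that
$$X\le2T^*\beta,\qquad|y|\le3T^*\beta,\qquad|y|\le T^+\beta+9W.\tag{10}$$
While arm $k$ is at a level $j<J$, the terms $hx_k$ sum to at most $n_{j+1}$. Therefore
$$W\le2^{-J}X+K\sum_{j=6}^{J-1}2^{-j}n_{j+1}\le2^{1-J}T^*\beta+CKS\big(2^J\ln(2K)+G\big).\tag{11}$$

*Stopping.* Consider the test with parameter $t$, and let $\xi'$ be its vector of empirical means. Multiply Lemma 8(c) by $h$ and sum over the advances. Using superadditivity and $X\le3S\beta$, we get
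$$(1+4\zeta)F_{\xi'}(y)\ge\beta-4\gamma W-4\gamma\zeta X\ge(1-\nu)\beta,$$
where $\nu=4\gamma W/\beta+12\zeta\le\frac38$.

By Lemma 6(a), $Z\ge(1+t)F_{\xi'}(y)$. So the test stops whenever $t\ge t^*:=2(4\zeta+\nu)$. Since $t^*\le\frac78$, the attempt stops at some $t\le2^{-J}+2t^*$.

*Samples.* By (10) and $\gamma T^*\le2$, this value of $t$ satisfies
$$t|y|\le C\big(T^*\beta(2^{-J}+\zeta)+W\big).$$
The attempt uses at most $K(n_6+1)+(1+t)|y|$ samples. Now apply (10), (11), $n_6\le CSG$ and $T^*\beta\le(1+2^{-J})T^*L+4KSG$. ∎

### D.5 Putting things together

**Lemma 11.** *On $\mathcal E$, an attempt that accepts no point uses $Kn_6$ samples and at most $CK$ calls. Moreover, it has $S<64\max\{T^*,\kappa\}$.*

*Proof.* Only step 1 draws samples in such an attempt. If $\kappa\le S/64$, then (5) and Lemma 1 show that step 1 is passed. So a failure at step 1 implies $S<64\kappa$, and it makes no call.

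Suppose that step 1 is passed. If $T^*\le S/4$, then (9) gives $|x|\le S$ at every pass. By Lemma 9 the loop would then end with $\ell=\beta$, which requires an accepted point. Hence $T^*>S/4$, and (8) gives $b_0S\le18K$.

At any pass that calls the oracle after $q$ cuts, Lemma 5 gives
$$(3/4)^q\ge\pi_{b_0}(P)\ge e^{-b_0|x|}\ge e^{-18K}.$$
Thus $q\le63K$. ∎

**Proof of Theorem 2.** Write $G_S$, $\zeta_S$ and $\mathcal E_S$ for the quantities of attempt $S$. Let $\bar S<128S_\mu$ be the first guess that is at least $64S_\mu$. By Lemmas 10 and 11, an attempt $S\ge\bar S$ stops on $\mathcal E_S$. We split the attempts that are run into three groups.

*Attempts with $S>\bar S$, or on which $\mathcal E_S$ fails.* An attempt $S>\bar S$ is run only if $\mathcal E_{S/2}$ fails. Also $G_S\le G_{S/2}+6$. By Lemmas 4 and 7, this group contributes at most $\sum_S(1+e^2)e^{-2G_S/3}\le1$ to each of $\mathbb E_\mu\tau$ and $\mathbb E_\mu Q$.

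*Other attempts that accept no point.* By Lemma 11, together they use at most $CK\bar SG_{\bar S}$ samples and $CK(1+\ln(\bar S/S_0))$ calls.

*Other attempts that accept a point.* There is at most one, since it stops. It has $\kappa\le S$ and $T^*\le2S$, so $S$ is one of at most eight guesses in $[S_\mu/2,128S_\mu)$. Bound its $\zeta$ by the sum of $\zeta_S$ over these guesses. By Lemma 4, that sum has mean at most $8\cdot2^{-J}$. Then apply Lemma 10.

Adding the three groups gives
$$\mathbb E_\mu\tau\le(1+C2^{-J})T^*L+CKS_\mu\big(2^J\ln(2K)+G_{\bar S}\big),\qquad\mathbb E_\mu Q\le CK\Big(J+\ln\frac{S_\mu}{S_0}\Big).$$
Here $C$ is the same for all $J\ge6$. Fix $J_0\ge6$ with $C2^{-J_0}\le1$. The theorem follows, since $G_{\bar S}$ is at most a constant times $J+\ln K+\ln(S_\mu(1+L))$. ∎

## E Lower bound proof

We hide $m=\lfloor K/3\rfloor$ random ternary strings in the set of alternatives. Near-optimal sample counts determine $\Omega(\ln\frac1\varepsilon)$ digits of at least half of the strings. Each oracle call reveals at most three digits in expectation.

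### E.1 A self-similar family of constraints

Let $\rho=1/16$ and $\mathcal C=[-2,2]^2$. Let $\mathcal B$ be the compact set of affine functions $(x,y)\mapsto\pm(y-ax-a')$ with $|a|,|a'|\le2$.

For a digit $s\in\{-1,0,1\}$, put $x_0=-1$ and $x_{\pm1}=1$, and define
$$\varphi_s(x,y)=\big(x_s+\rho x,\ s(x_s+\rho x)+\rho^2y\big),\qquad\chi_s(x,y)=y-sx.$$
The cell $\mathcal C_s=\varphi_s(\mathcal C)$ lies within $\ell^\infty$ distance $3\rho$ of the point $(x_s,s)$. In particular, $\mathcal C_s\subseteq\mathcal C$.

The three points $(x_s,s)$ form a triangle. Each $\chi_s$ vanishes at its own vertex. At the other two vertices it takes values of opposite signs and of modulus at least 1. Hence
$$\chi_s\ge\tfrac58\text{ on one of the other two cells, and }\chi_s\le-\tfrac58\text{ on the other.}\tag{12}$$

For a word $u=s_1\cdots s_n$, possibly empty, let $\varphi_u=\varphi_{s_1}\circ\dots\circ\varphi_{s_n}$. Define
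$$\mathcal C_u=\varphi_u(\mathcal C),\qquad\mathcal B_u=\{\rho^{2n}\,\alpha\circ\varphi_u^{-1}:\alpha\in\mathcal B\},$$
$$\mathcal A_{us}=\{\alpha\in\mathcal B_u:\alpha\ge0\text{ on }\mathcal C_{us}\},\qquad\mathcal U_u=\bigcup_s\mathcal A_{us}.$$
All these sets are compact.

The next lemma is the key property. Any constraint that can appear at any depth below $u$ already appears at one of the three children of $u$.

**Lemma 12.** *$\mathcal U_{us}\subseteq\mathcal B_{us}\subseteq\mathcal U_u\subseteq\mathcal B_u\subseteq\mathcal B$.*

*Proof.* The first and third inclusions hold by definition, and the last follows from the others by induction. For the second, composing with $\varphi_u$ reduces the claim to the empty word.

An element of $\mathcal B_s$ has the form $\pm\big(\chi_s-a\rho(x-x_s)-a'\rho^2\big)$. It belongs to $\mathcal B$, and on $\mathcal C$ it differs from $\pm\chi_s$ by at most $7\rho<\frac58$. By (12), it is nonnegative on one of the other two cells. So it lies in $\mathcal U_\emptyset$. ∎

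For distinct digits $s,s'$, let $s''$ be the third digit. Put $\alpha_{s,s'}=\pm\chi_{s''}-\frac12$, with the sign that makes $\pm\chi_{s''}$ positive on $\mathcal C_s$. By (12),
$$\alpha_{s,s'}\in\mathcal A_s\qquad\text{and}\qquad\alpha_{s,s'}+\alpha_{s',s}=-1.$$
The *checks* of the word $u=s_1\cdots s_n$ are the $2n$ functions
$$\rho^{2(i-1)}\,\alpha_{s_i,s'}\circ\varphi_{s_1\cdots s_{i-1}}^{-1}\in\mathcal A_{s_1\cdots s_i},\qquad1\le i\le n,\quad s'\ne s_i.$$
A point $z\in\mathbb R^2$ *fits* $u$ if every check of $u$ exceeds $-\rho^{2n}$ at $z$.

A point fits at most one word of length $n$. Indeed, suppose that two words first differ at position $i$. Then a check of one and a check of the other sum to $-\rho^{2(i-1)}<-2\rho^{2n}$.

### E.2 The problems

Take $m$ disjoint blocks of three arms. In each block, assign to the arms the points $q_k=(-2,-2)$, $(6,-2)$ and $(-2,6)$. Their convex hull contains $\mathcal C$, and $|\alpha(q_k)|\le16$ for all $\alpha\in\mathcal B$.

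For a block $l$ and $\alpha\in\mathcal B\cup\{0\}$, define a model $\lambda(l,\alpha)$. It equals $\mu$ outside block $l$. For $k$ in block $l$, its coordinate is the mean $\lambda_k>\mu_k$ with
$$d(\mu_k,\lambda_k)=1+\alpha(q_k)/32\in[\tfrac12,\tfrac32].$$
In a regular family, $d(\mu_k,\cdot)$ increases continuously from $0$ to $\infty$ above $\mu_k$. So this mean exists and depends continuously on $\alpha$.

Let $\omega=(\omega^1,\dots,\omega^m)$ consist of infinite strings of independent uniform digits. Write $\omega^l|n$ for the first $n$ digits of $\omega^l$. Let $\Lambda_\omega$ be the closure of
$$\Big\{\lambda(l,\alpha):\ l\le m,\ \ \alpha\in\{0\}\cup\bigcup_{n\ge1}\mathcal A_{\omega^l|n}\Big\}.$$
Set $\mathcal M_\omega=\{\mu\}\cup\Lambda_\omega$. The query asks whether the true model is $\mu$.

For an allocation $N$, let $N^l$ be its total on block $l$. Let $z^l=\sum_{k\in l}N_kq_k/N^l$, with $z^l=0$ if $N^l=0$. Then
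$$N\cdot d(\mu,\lambda(l,\alpha))=N^l\big(1+\alpha(z^l)/32\big).\tag{13}$$
Taking $\alpha=0$ shows that $T^*\ge m$. Taking $N^l=1$ and $z^l\in\bigcap_n\mathcal C_{\omega^l|n}$ for every $l$ shows that $T^*\le m$.

Put $n=\lfloor\frac1{10}\log_2\frac1\varepsilon\rfloor\ge10$. From now on, $N$ is the vector of final sample counts. Let $\mathcal D$ be the event that the algorithm stops and $z^l$ fits $\omega^l|n$ for at least $m/2$ blocks.

### E.3 Near-optimal sample counts determine the strings

**Lemma 13.** *If an algorithm is $\delta$-correct on $\mathcal M_\omega$ and $\mathbb E_\mu\tau\le(1+\varepsilon)mL$, then $\mathbb P_\mu(\mathcal D)\ge\frac12$.*

*Proof.* Let $A$ be the event that the algorithm stops and answers "$\mu$". Then $\mathbb P_\mu(A)\ge1-\delta$, and $\delta\le L^{-1/2}\le\varepsilon$.

Fix $\lambda=\lambda(l,\alpha)\in\Lambda_\omega$. Let $H$ be the log-likelihood ratio of $\mu$ against $\lambda$ at the stopping time. The oracle is the same under both models, so
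$$\mathbb E_\mu[(L-H)_+\mathbf 1_A]\le\mathbb E_\mu[e^{L-H}\mathbf 1_A]=e^L\,\mathbb P_\lambda(A)\le1.$$
The difference $H-N\cdot d(\mu,\lambda)$ is a stopped martingale. Its increments vanish outside block $l$. On block $l$ they have variance at most $36(1+\kappa)$, by (4) with $S=1+\kappa$. Its second moment is thus at most $36(1+\kappa)\mathbb E_\mu N^l$. It follows that
$$\mathbb E_\mu\big[(L-N\cdot d(\mu,\lambda))_+\mathbf 1_A\big]\le r_l:=1+6\sqrt{(1+\kappa)\,\mathbb E_\mu N^l}.\tag{14}$$
By Cauchy–Schwarz and $\mathbb E_\mu\tau\le2mL$,
$$\sum_lr_l\le10m\sqrt{(1+\kappa)L}\le10\,\varepsilon mL.$$

Define the error of block $l$ by
$$e_l=|N^l-L|+\sum_{\alpha\text{ a check of }\omega^l|n}\Big(L-N^l\big(1+\alpha(z^l)/32\big)\Big)_+.$$
We have $|N^l-L|=(N^l-L)+2(L-N^l)_+$ and $\sum_l\mathbb E_\mu[(N^l-L)\mathbf 1_A]\le(\varepsilon+\delta)mL$. Applying (13) and (14) to $\alpha=0$ and to the checks gives
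$$\sum_l\mathbb E_\mu[e_l\mathbf 1_A]\le(22+20n)\,\varepsilon mL.$$

Suppose that $e_l<\rho^{2n}L/64$. Then $N^l\ge L/2$, and every check $\alpha$ satisfies $-N^l\alpha(z^l)/32\le e_l$. Hence $z^l$ fits $\omega^l|n$.

So on $A\setminus\mathcal D$ we have $\sum_le_l\ge m\rho^{2n}L/128$. By Markov's inequality and $\varepsilon\le2^{-10n}$,
$$\mathbb P_\mu(A\setminus\mathcal D)\le128(22+20n)\,256^n\varepsilon\le128(22+20n)\,4^{-n}\le\tfrac14.$$
Therefore $\mathbb P_\mu(\mathcal D)\ge1-\delta-\frac14\ge\frac12$. ∎

### E.4 Few calls reveal few digits

**Lemma 14.** *Run any algorithm on samples from $\mu$, with $\omega$ random. Then*
$$\mathbb P(\mathcal D,\ Q\le mn/24)\le2e^{-mn/72}.$$

*Proof.* We simulate the oracle while revealing the digits of $\omega$ one at a time. A call over the set $\{\mu\}$ needs no digit, so consider a call over $\Lambda_\omega$.

Let $u^l$ be the revealed prefix of $\omega^l$. Let $\Lambda^-$ consist of the models $\lambda(l,\alpha)$ with $\alpha=0$, or with $\alpha\in\mathcal A_u$ for a nonempty prefix $u$ of $u^l$. Let $\Lambda^+$ consist of these models and of those with $\alpha\in\mathcal U_{u^l}$. Both sets are compact, and Lemma 12 gives
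$$\Lambda^-\subseteq\Lambda_\omega\subseteq\Lambda^+.$$

Let $\lambda^\circ$ be the lexicographically smallest minimiser of the requested objective over $\Lambda^+$. If $\lambda^\circ\in\Lambda^-$, then it is the oracle's reply, and we return it.

Otherwise $\lambda^\circ=\lambda(l,\alpha)$ with $\alpha\in\mathcal U_{u^l}$, and we reveal the next digit $s$ of $\omega^l$. Call this revelation *decisive* if $\alpha\in\mathcal A_{u^ls}$. In that case $\lambda^\circ\in\Lambda_\omega$, so it is the reply and we return it. If the revelation is not decisive, we update $\Lambda^\pm$ and repeat.

The samples come from $\mu$ whatever $\omega$ is. Hence, given the past of this simulation, the unrevealed digits are independent and uniform. By the definition of $\mathcal U_{u^l}$, each revelation is decisive with conditional probability at least $\frac13$. In particular, every call is answered almost surely. Each call contains at most one decisive revelation.

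Let $R$ be the total number of revealed digits, and let $R_0=\lceil mn/4\rceil$.

*Case $R\ge R_0$.* If $Q\le mn/24$, then at most $R_0/6$ of the first $R_0$ revelations are decisive. By comparison with a binomial variable and Hoeffding's inequality, this has probability at most $e^{-R_0/18}\le e^{-mn/72}$.

*Case $R<R_0$.* Condition on the simulation up to the stopping time. Each $z^l$ is then fixed, and it fits at most one word of length $n$. In any set of at least $m/2$ blocks, at least $mn/4$ of the digits in positions $1,\dots,n$ are unrevealed. A union bound over these sets shows that $\mathcal D$ has conditional probability at most $2^m3^{-mn/4}\le e^{-mn/72}$. ∎

**Proof of Theorem 3.** We have $m\ge K/5$ and $n\ge\frac18\ln\frac1\varepsilon$. Hence $cK\ln\frac1\varepsilon\le mn/100$.

Suppose that $\omega$ has the three properties in the theorem. Markov's inequality gives $\mathbb P_\mu\{Q>mn/24\}\le\frac14$. With Lemma 13, this gives $\mathbb P_\mu(\mathcal D,\ Q\le mn/24)\ge\frac14$ on the problem $\mathcal M_\omega$.

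By Lemma 14 and Markov's inequality over $\omega$, the set of such $\omega$ has probability at most $8e^{-mn/72}\le8\varepsilon^{cK}$. ∎
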